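# A Spectral Characterization of SGD Variance under General Noise and Stepsize Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

In least squares with a general label-noise covariance, the variance of stochastic gradient descent (SGD) has two parts. Some noise reaches the output directly, and some is moved between spectral directions by the sampled Hessians. Matching bounds for both parts are known for a constant stepsize and a tail average, after a noise-dependent burn-in that can be arbitrarily long. Under the same moment and stability conditions, we prove matching bounds for every horizon, every nonnegative averaging rule, and every stepsize schedule without isolated spikes. We show that one round of Hessian feedback, together with the direct noise, controls all later rounds. The relative error of this truncation vanishes with the peak stepsize, uniformly in the horizon and the noise covariance. We obtain explicit formulas for tail averaging without burn-in and for linear and cosine decay. For power-law spectra, we determine the optimal risk over all admissible schedules and averages, and find a regime in which feedback slows every one of them by a polynomial factor. If isolated spikes are allowed, the two covariances no longer determine the variance up to constants.

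## 1 Introduction

The risk of SGD in overparameterized least squares depends on the covariance spectrum, the stepsizes, and the output rule. Let $H$ be the feature covariance and $\Sigma$ the label-noise covariance. When $\Sigma=\sigma^2H$, fluctuations of the sampled Hessians add at most a constant multiple of the noise already present. The variance is then comparable to that of gradient descent with additive noise. Sharp analyses of tail averaging (Zou et al., 2021; Zhao et al., 2026) and of stepsize schedules (Wu et al., 2022; Li et al., 2026; Colomban et al., 2026) prove their lower bounds in this case.

For general $\Sigma$, the feedback through the Hessians can dominate. Anonymous (2026), cited below as [SA], studies a constant stepsize $\eta$ with $S$ discarded and $M$ averaged iterates. With $T=S+M$ and an explicit spectral filter $\mathcal G_{T,M}$, its Theorem 4.4 gives

$$V_{S,M}\asymp \mathcal G_{T,M}(\Sigma)+\eta\operatorname{tr}(\Sigma)\,\mathcal G_{T,M}(H)\qquad\text{if }S\ge 2k_0. \tag{1.1}$$

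Here $k_0$ is the time at which the directly injected noise energy reaches half of its limit. It is unbounded as $\Sigma$ varies. That paper leaves time-varying stepsizes open, and suggests that another schedule might avoid the rate imposed by the second term.

The proof of (1.1) replaces the noise energy by the plateau to which it increases. This step is unavailable under a schedule. After the stepsize drops, energy leaves the fast directions, stays in the slow ones, and can be scattered again any number of times. It may be far below the plateau and far above the directly injected energy. We therefore ask:

> *Is there one formula in $H$ and $\Sigma$ that gives the variance of SGD for general stepsizes, averaging rules, and horizons?*

We show that there is, provided that no single step is much larger than both of its neighbors. Our contributions are the following.

- **Closure after one round of feedback.** For every admissible schedule, we bound all repeated feedback by explicit first-order quantities (Theorem 3.2). No assumption is made on the shape of the spectrum.
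- **Matching bounds for general schedules and readouts.** Theorem 4.1 removes the constant stepsize, the tail weights, and the burn-in condition from (1.1). It also identifies the variance up to a factor $1+O(\bar\eta\operatorname{tr}H)$, where $\bar\eta$ is the peak stepsize. Corollaries 4.3 and 4.5 give explicit spectral formulas.
- **The best rate over all schedules.** For power-law spectra we find the optimal total risk. In an explicit regime, no admissible schedule or average escapes the feedback term (Theorem 4.7).
- **A limit on further generality.** With isolated spikes, two distributions with the same $H$ and $\Sigma$ can have an unbounded variance ratio (Proposition 5.1).

## 2 Preliminaries

We use the model and moment conditions of [SA], and impose its stability condition on the peak stepsize.

### 2.1 Problem setting and assumptions

Let $\mathbf x$ take values in a separable Hilbert space, let $\mathbf w^*$ minimize $\frac12\mathbb E(y-\langle\mathbf x,\mathbf w\rangle)^2$, and put $\varepsilon=y-\langle\mathbf x,\mathbf w^*\rangle$. Then $\mathbb E[\varepsilon\mathbf x]=0$. We assume that $H=\mathbb E[\mathbf x\otimes\mathbf x]$ and $\Sigma=\mathbb E[\varepsilon^2\mathbf x\otimes\mathbf x]$ are trace class. They need not commute. The eigenpairs of $H$ are $(\lambda_i,\mathbf u_i)$, with $\lambda_1\ge\lambda_2\ge\dots>0$, and $Q_{ii}=\langle\mathbf u_i,Q\mathbf u_i\rangle$. Set

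$$\mathcal M(C)=\mathbb E[(\mathbf x\otimes\mathbf x)C(\mathbf x\otimes\mathbf x)],\qquad \mathcal N(C)=\mathcal M(C)-HCH .$$

For $C\succeq0$ we have $0\preceq\mathcal N(C)\preceq\mathcal M(C)$.

**Assumption 2.1 (Fourth moments).** There are constants $\psi,\beta>0$ such that all trace-class $C\succeq0$ satisfy

$$\mathcal M(C)\preceq\psi\operatorname{tr}(HC)H,\qquad \mathcal N(C)\succeq\beta\operatorname{tr}(HC)H .$$

Necessarily $\psi\ge\max\{1,\beta\}$. Upper bounds that do not involve $\beta$ use only the first inequality.

**Assumption 2.2 (Admissible schedule).** The stepsizes $\eta_0,\dots,\eta_{T-2}$ are deterministic and lie in $[0,\bar\eta]$, where

$$\bar\eta\lambda_1<1,\qquad m:=\psi\sum_i\frac{\bar\eta\lambda_i}{2-\bar\eta\lambda_i}<1 .$$

Both assumptions are in force throughout. We set $\eta_s=0$ outside $0\le s\le T-2$.

**Definition 2.3 (No isolated spikes).** For $\kappa\ge1$, a schedule is *$\kappa$-regular* if $\eta_s\le\kappa\max\{\eta_{s-1},\eta_{s+1}\}$ for $0\le s\le T-3$.

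Only one neighbor has to be comparable, so jumps of any size are allowed. Nondecreasing schedules are $1$-regular. So are piecewise constant schedules whose phases last at least two steps. A nonincreasing schedule with $\eta_1>0$ is $(\eta_0/\eta_1)$-regular. The usual warmup–stable–decay, cyclic, and restarted cosine schedules are regular with an absolute constant.

### 2.2 SGD and linear readouts

With independent samples, the error $\mathbf e_t=\mathbf w_t-\mathbf w^*$ satisfies

$$\mathbf e_{t+1}=(I-\eta_t\mathbf x_t\otimes\mathbf x_t)\mathbf e_t+\eta_t\varepsilon_t\mathbf x_t .$$

A readout is $\widehat{\mathbf e}_\alpha=\sum_{t<T}\alpha_t\mathbf e_t$ with deterministic weights $\alpha_t\ge0$. Examples are the last iterate and the full, tail, and exponential moving averages.

### 2.3 Bias and noise processes

Write $\mathbf e_t=\mathbf b_t+\mathbf v_t$. The process $\mathbf b_t$ starts from $\mathbf e_0$ and omits the label noise, while $\mathbf v_t$ includes it and starts from zero. With $\|\mathbf u\|_H^2=\langle\mathbf u,H\mathbf u\rangle$, define

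$$R_\alpha=\tfrac12\mathbb E\|\widehat{\mathbf e}_\alpha\|_H^2,\qquad B_\alpha=\tfrac12\mathbb E\|\widehat{\mathbf b}_\alpha\|_H^2,\qquad V_\alpha=\tfrac12\mathbb E\|\widehat{\mathbf v}_\alpha\|_H^2 .$$

If the weights sum to one, $R_\alpha$ is the excess risk. Always $R_\alpha\le2B_\alpha+2V_\alpha$. If $\mathbb E[\varepsilon\mid\mathbf x]=0$, conditioning on the covariates gives $R_\alpha=B_\alpha+V_\alpha$.

## 3 Spectral Readouts and One-Round Closure

Define the contraction factors and the readout kernel by

$$P_i(s,t)=\prod_{s\le u<t}(1-\eta_u\lambda_i),\qquad K_{i,s}=\sum_{s<t<T}\alpha_tP_i(s+1,t).$$

Let $K_s=\sum_iK_{i,s}\mathbf u_i\otimes\mathbf u_i$, and put

$$\mathcal F_\alpha(Q)=\frac12\sum_s\eta_s^2\sum_i\lambda_iQ_{ii}K_{i,s}^2,\qquad J_s=\frac12\eta_s^2\sum_j\lambda_j^2K_{j,s}^2 .$$

Thus $\sum_sJ_s=\mathcal F_\alpha(H)$. Let $C_t=\mathbb E[\mathbf v_t\otimes\mathbf v_t]$ and $A_t=I-\eta_tH$. The following identity is the time-varying form of Proposition 3.1 in [SA].

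**Proposition 3.1 (Readout identity).** *We have $C_{t+1}=A_tC_tA_t+\eta_t^2(\Sigma+\mathcal N(C_t))$ and*

$$V_\alpha=\mathcal F_\alpha(\Sigma)+\frac12\sum_s\eta_s^2\operatorname{tr}\big(HK_s^2\mathcal N(C_s)\big). \tag{3.1}$$

We compare $C_t$ with the additive-noise covariance $D_t$, given by $D_0=0$ and $D_{t+1}=A_tD_tA_t+\eta_t^2\Sigma$. Its energy is

$$d_t:=\operatorname{tr}(HD_t)=\sum_i\lambda_i\Sigma_{ii}\sum_{s<t}\eta_s^2P_i(s+1,t)^2 .$$

The first round of feedback and its spectral counterpart are

$$V^{(1)}_\alpha=\frac12\sum_s\eta_s^2\operatorname{tr}\big(HK_s^2\mathcal N(D_s)\big),\qquad \mathcal L_\alpha=\sum_sJ_sd_s .$$

In $\mathcal L_\alpha$, noise enters at one step and is scattered at a strictly later step. We also need the corresponding same-step term,

$$\mathcal Z_\alpha=\operatorname{tr}(H\Sigma)\sum_s\eta_s^2J_s .$$

**Theorem 3.2 (One-round closure).** *There is an absolute constant $C_\star$ such that, for every admissible schedule and every readout, $\beta\mathcal L_\alpha\le V_\alpha^{(1)}\le\psi\mathcal L_\alpha$ and*

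$$0\le V_\alpha-\mathcal F_\alpha(\Sigma)-V^{(1)}_\alpha\le \frac{C_\star\psi m}{(1-m)^2}\,(\mathcal L_\alpha+\mathcal Z_\alpha). \tag{3.2}$$

*Remark 3.3 (Why a geometric series does not suffice).* The condition $m<1$ makes feedback a contraction in the supremum norm, but not in the norm weighted by $J_s$. For the last iterate in one dimension with a constant stepsize, an extra scattering multiplies the contribution of time $s$ by a factor proportional to $T-2-s$. Our proof instead uses that a step which amplifies old noise also injects new noise. Directions faster than the noise source are removed by a comparison principle. For slower directions, a truncated energy shows that little amplification can occur while old noise greatly exceeds new noise.

## 4 Main Results

### 4.1 General schedules and readouts

For regular schedules, the other terms absorb $\mathcal Z_\alpha$.

**Theorem 4.1 (Matching variance bounds).** *Let the schedule be $\kappa$-regular, and put $\epsilon=4C_\star\kappa^2m/(1-m)^2$. For every horizon and every readout,*

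$$\mathcal F_\alpha(\Sigma)+\beta\mathcal L_\alpha\ \le\ V_\alpha\ \le\ (1+\epsilon)\big(\mathcal F_\alpha(\Sigma)+\psi\mathcal L_\alpha\big). \tag{4.1}$$

*Moreover,*

$$\mathcal F_\alpha(\Sigma)+V_\alpha^{(1)}\ \le\ V_\alpha\ \le\ (1+\epsilon\psi/\beta)\big(\mathcal F_\alpha(\Sigma)+V_\alpha^{(1)}\big). \tag{4.2}$$

*Remark 4.2.* The constants in (4.1) depend only on $\beta,\psi,\kappa$, and the margin $1-m$. Since $m\le\psi\bar\eta\operatorname{tr}H$, (4.2) becomes exact as $\bar\eta\operatorname{tr}H\to0$, even when feedback dominates the direct noise.

The theorem also determines the variance for signed weights. Applied to the single iterate $s$, it gives $\operatorname{tr}(HC_s)\asymp d_s+\mathcal L^{[s]}$, where $\mathcal L^{[s]}$ is $\mathcal L_\alpha$ for that iterate. Identity (3.1) holds for all real weights, so for these $V_\alpha\asymp\mathcal F_\alpha(\Sigma)+\sum_sJ_s(d_s+\mathcal L^{[s]})$.

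### 4.2 Tail averaging without a burn-in condition

Take $\eta_s=\eta$ and $\alpha_t=1/M$ for $S\le t<T=S+M$. Let $k^*$ and $k^\dagger$ count the eigenvalues that are at least $1/(\eta M)$ and $1/(\eta T)$, respectively. The filter of [SA] is

$$\mathcal G_{T,M}(Q)=\frac1M\sum_{i\le k^*}\frac{Q_{ii}}{\lambda_i}+\eta\sum_{k^*<i\le k^\dagger}Q_{ii}+\eta^2T\sum_{i>k^\dagger}\lambda_iQ_{ii}.$$

**Corollary 4.3 (Every burn-in and window).** *For all $S\ge0$ and $M\ge1$ with $T\ge3$,*

$$V_{S,M}\asymp\mathcal G_{T,M}(\Sigma)+\eta\Big(\sum_{i\le k^\dagger}\Sigma_{ii}+\eta T\sum_{i>k^\dagger}\lambda_i\Sigma_{ii}\Big)\mathcal G_{T,M}(H).$$

*The constants depend only on $\beta,\psi$, and $1-m$.*

*Remark 4.4.* If $T\ge k_0$, the expression in parentheses is comparable to $\operatorname{tr}\Sigma$, and we recover (1.1). Before that time, (1.1) can overestimate the variance by an unbounded factor. For $\Sigma=\mathbf u_n\otimes\mathbf u_n$ and fixed $T$, the variance tends to zero as $n\to\infty$, whereas $\eta\operatorname{tr}(\Sigma)\mathcal G_{T,M}(H)$ stays constant.

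### 4.3 Schedules that decay to zero

Let $N=T-1\ge2$. Suppose that, for some $\gamma>0$ and $c\ge1$,

$$c^{-1}\bar\eta(1-s/N)^\gamma\le\eta_s\le c\,\bar\eta(1-s/N)^\gamma,\qquad 0\le s<N. \tag{4.3}$$

Linear decay has $\gamma=1$, as does a linear cooldown over a fixed fraction of the run. Cosine decay has $\gamma=2$. Put $\theta=\gamma/(1+\gamma)$ and $\zeta_i=\bar\eta N\lambda_i$, and let $k$ count the indices with $\zeta_i\ge1$.

**Corollary 4.5 (Last iterate under decay).** *The last iterate satisfies*

$$V_\alpha\asymp\bar\eta\sum_i\Sigma_{ii}\min\{\zeta_i,\zeta_i^{-\theta}\}+\bar\eta^2\sum_j\lambda_j\min\{\zeta_j,\zeta_j^{-2\theta}\}\sum_{i\le j\wedge k}\Sigma_{ii}.$$

*The constants depend only on $\beta,\psi,\gamma,c$, and $1-m$.*

*Remark 4.6 (Feedback is no longer a product).* Only transfers from a faster direction $i$ to a slower direction $j$ matter. Consider linear decay with fixed $\bar\eta$ and $\Sigma=\mathbf u_1\otimes\mathbf u_1$. Let $\lambda_1=1$, with $n\asymp N^{3/4}$ further eigenvalues equal to $1/n$. The direct term has order $N^{-1/2}$, and the analogue $\bar\eta\operatorname{tr}(\Sigma)\mathcal F_\alpha(H)$ of the feedback term in (1.1) has order $N^{-1/8}$. The true variance has order $N^{-1/4}$.

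### 4.4 Power-law spectra and the best schedule

Suppose that $\mathbb E[\varepsilon\mid\mathbf x]=0$ and

$$\lambda_i=i^{-p},\qquad \Sigma_{ii}=i^{-q},\qquad \lambda_i\langle\mathbf u_i,\mathbf e_0\rangle^2=i^{-1-\nu},\qquad p,q>1,\ \nu>0 .$$

Appendix G.1 of [SA] constructs such distributions with $\psi=17/4$ and $\beta=3/4$. For $\nu\le p$, the initial error lies in the completion under $\|\cdot\|_H$, to which the risk extends by continuity.

Fix an admissible $\bar\eta>0$. Let $R_T^*$ be the infimum of $R_\alpha$ over all schedules in $[0,\bar\eta]$, regular or not, and all nonnegative weights that sum to one.

**Theorem 4.7 (Optimal risk over schedules and averages).** *For $T\ge3$,*

$$R_T^*\asymp\min_{1\le k\le T^{1/p}}\Psi_T(k),\qquad \Psi_T(k):=k^{-\nu}+\frac1T\sum_{i\le k}i^{p-q}+\frac{k^{p+1}}{T^2}.$$

*The constants depend only on $p,q,\nu,\bar\eta,\beta,\psi$. A constant stepsize with a tail average attains this order. If $q\ne p+1$, then $R_T^*\asymp T^{-\chi}$ with*

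$$\chi=\min\Big\{\frac\nu p,\ \frac{\nu}{\nu+(p+1-q)_+},\ \frac{2\nu}{\nu+p+1}\Big\}.$$

*Remark 4.8 (A barrier for every schedule).* The last exponent comes from feedback. It is strictly the smallest exactly when

$$p-1<\nu<2\min\{q,p+1\}-p-1 .$$

This interval is nonempty whenever $q>p$. For $(p,q,\nu)=(2,4,2)$, the first two terms of $\Psi_T$ would allow the rate $T^{-1}$, but $R_T^*\asymp T^{-4/5}$. Thus no admissible schedule improves the order attained by a tuned constant stepsize, which answers the question about schedules in Remark 4.6 of [SA] for this model. The barrier belongs to the algorithm: an estimator that knows $H$ avoids the third term (Appendix E.3).

## 5 Isolated Spikes

The regularity condition cannot be dropped from Theorem 4.1, even if the formula is changed.

**Proposition 5.1 (The covariances do not suffice for all schedules).** *There are two distributions on $\mathbb R^2\times\mathbb R$ that have the same $H$ and $\Sigma$, satisfy Assumption 2.1 with $\psi=14$ and $\beta=1/2$, and have the following property. For every admissible $\bar\eta>0$, the ratio of their last-iterate variances is unbounded over horizons and schedules in $[0,\bar\eta]$.*

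An isolated spike amplifies the noise stored in a slow direction. The new noise that it injects can then be erased by tiny steps before it is scattered. Repeating this pattern compounds the exact value of a fourth moment.

## 6 Conclusion

For schedules without isolated spikes, the direct noise and one round of feedback determine the variance of least-squares SGD. This holds for every spectrum, noise covariance, horizon, and nonnegative readout. It gives sharp formulas before the noise has equilibrated and while the stepsize decays. For power-law spectra, the first round of feedback also limits the rate of every admissible schedule.

## A Related Work

**Constant stepsizes and general noise.** Jain et al. (2018) bound the risk of tail averaging under misspecification, with a stepsize that depends on the mismatch between $\Sigma$ and $H$. The two-sided fourth-moment condition comes from Zou et al. (2021). The closest work is [SA]. We take from it the readout identity, the separation of direct noise from feedback, and the tail filter.

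**Stepsize schedules.** Wu et al. (2022) treat the last iterate under geometric and polynomial decay. Li et al. (2025; 2026) and Bordelon and Mori (2026) describe and optimize schedules in power-law models. Colomban et al. (2026) obtain exact asymptotics for features whose spectral directions decouple. The two-sided results in these works concern homoscedastic noise, for which the first sum in Corollary 4.5 dominates. Our use of the cumulative stepsize as a clock in Appendix E follows the intrinsic time of Li et al. (2025).

**Expansions in the Hessian fluctuation.** Expanding the iterates in powers of $\mathbf x\otimes\mathbf x-H$ goes back to Aguech et al. (2000) and was used by Bach and Moulines (2013). Paquette et al. (2024) control repeated convolutions in the Volterra equation for the risk by using the power-law decay of its kernel.

Zhao et al. (2026) absorb repeated feedback for constant-stepsize tail averaging, including feedback from the initial error. They assume a weighted contraction condition, which they verify for polynomial spectra or horizon-dependent stepsizes. They also show, with two distributions whose fourth moments differ, that the bias has no general covariance formula. Proposition 5.1 applies that idea to the variance. Theorem 3.2 concerns only the noise process and needs no weighted contraction condition.

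## B Exact Identities

**Proof of Proposition 3.1.** Write $\mathbf v_{s+1}=A_s\mathbf v_s+\eta_s\boldsymbol\xi_{s+1}$, where

$$\boldsymbol\xi_{s+1}=(H-\mathbf x_s\otimes\mathbf x_s)\mathbf v_s+\varepsilon_s\mathbf x_s .$$

These are martingale differences, so $\mathbb E\mathbf v_s=0$. The cross term in $\mathbb E[\boldsymbol\xi_{s+1}\otimes\boldsymbol\xi_{s+1}]$ is linear in $\mathbf v_s$, which is independent of the current sample. It therefore vanishes, and the covariance is $\mathcal N(C_s)+\Sigma$. This proves the recursion. Since $\widehat{\mathbf v}_\alpha=\sum_s\eta_sK_s\boldsymbol\xi_{s+1}$, orthogonality gives (3.1). ∎

The recursion shows that $C_t\succeq D_t$. Put $r_t=\operatorname{tr}(HC_t)$. Applying Assumption 2.1 to $D_s$ and to $C_s-D_s$ gives

$$\beta\mathcal L_\alpha\le V_\alpha^{(1)}\le\psi\mathcal L_\alpha,\qquad 0\le V_\alpha-\mathcal F_\alpha(\Sigma)-V_\alpha^{(1)}\le\psi\sum_sJ_s(r_s-d_s). \tag{B.1}$$

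## C Feedback Closure

### C.1 Reduction to one noise direction

Replace $(\mathbf x,y)$ by $\sqrt{\bar\eta}(\mathbf x,y)$ and $\eta_s$ by $\eta_s/\bar\eta$. The iterates and $m$ are unchanged, and every term of (3.2) is multiplied by $\bar\eta$. In Sections C.1–C.5 we may therefore assume $\bar\eta=1$, so that $\lambda_1<1$. Put

$$\Lambda=\frac1{1-m},\qquad c_j=\frac1{2-\lambda_j}\in[\tfrac12,1],\qquad \delta_{j,t}=1-(1-\eta_t\lambda_j)^2,\qquad \vartheta_{j,t}=\frac{\eta_t(2-\lambda_j)}{2-\eta_t\lambda_j}.$$

Both $\delta_{j,t}$ and $\vartheta_{j,t}$ lie in $[0,1]$. As functions of $\lambda_j$, the first is nondecreasing and the second is nonincreasing. Also $\delta_{j,t}\le2\eta_t\lambda_j$ and $\lambda_j\eta_t^2=c_j\delta_{j,t}\vartheta_{j,t}$.

For a nonnegative sequence $f$, define

$$(U_jf)_t=\lambda_j\sum_{s<t}\eta_s^2P_j(s+1,t)^2f_s,\qquad E_b(f)=\lambda_b\sum_t\eta_t^2K_{b,t}^2f_t .$$

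Then $2\sum_tJ_tf_t=\sum_b\lambda_bE_b(f)$, and

$$(U_jf)_{t+1}=(1-\delta_{j,t})(U_jf)_t+c_j\delta_{j,t}\vartheta_{j,t}f_t. \tag{C.1}$$

In particular, $(U_jf)_t\le c_j\max_{s<t}f_s$.

We have $d=\sum_a\Sigma_{aa}U_a1$. Unrolling the covariance recursion gives $r\le d+\psi\sum_j\lambda_jU_jr$. For each direction $a$, define $\rho=\rho^{(a)}$ recursively by

$$\rho=g+\psi\sum_j\lambda_jU_j\rho,\qquad g:=U_a1. \tag{C.2}$$

Induction on time gives $r\le\sum_a\Sigma_{aa}\rho^{(a)}$. Let $h_t=\lambda_a\eta_t^2$, and note that $\sum_a\Sigma_{aa}\lambda_a=\operatorname{tr}(H\Sigma)$. By (B.1), Theorem 3.2 follows once we show, for each $a$,

$$\sum_b\lambda_bE_b(\rho-g)\le C_\star m\Lambda^2Y,\qquad Y:=\sum_b\lambda_bE_b(g+h). \tag{C.3}$$

Fix $a$. Set $m_a=\psi\sum_{j\le a}\lambda_jc_j\le m$ and $\pi_j=\psi\lambda_j/(1-m_a)$. Since $c_j\ge\frac12$,

$$\sum_{j>a}\pi_j\le\frac{2(m-m_a)}{1-m_a}\le2m,\qquad \sum_j\pi_j\le2m\Lambda,\qquad \lambda_b\pi_j=\pi_b\lambda_j. \tag{C.4}$$

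### C.2 Directions faster than the source

**Lemma C.1.** *We have $\rho\le c_a\Lambda$ and $\rho\le\Phi:=\Lambda g+\sum_{j>a}\pi_jU_j\rho$.*

*Proof.* The first bound follows from (C.2) by induction, because $g\le c_a$ and $c_a+mc_a\Lambda=c_a\Lambda$.

For $j>a$ we have $\delta_{j,t}\le\delta_{a,t}$. Hence (C.1) gives

$$\Phi_{t+1}\ge(1-\delta_{a,t})\Phi_t+\delta_{a,t}\vartheta_{a,t}c_a\Lambda .$$

We show by induction that $(U_j\rho)_t\le c_j\Phi_t$ for all $j\le a$. Both sides vanish at $t=0$. If the claim holds at time $t$, then

$$\rho_t\le g_t+m_a\Phi_t+(1-m_a)(\Phi_t-\Lambda g_t)\le\Phi_t,$$

since $(1-m_a)\Lambda\ge1$. For $j\le a$ we have $\delta_{j,t}\ge\delta_{a,t}$ and $\vartheta_{j,t}\le\vartheta_{a,t}\le1$. Split $\delta_{j,t}$ into $\delta_{j,t}-\delta_{a,t}$ and $\delta_{a,t}$ in the last term of (C.1). Bound $\rho_t$ by $\Phi_t$ in the first part and by $c_a\Lambda$ in the second. This gives

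$$c_j^{-1}(U_j\rho)_{t+1}\le(1-\delta_{j,t})\Phi_t+(\delta_{j,t}-\delta_{a,t})\Phi_t+\delta_{a,t}\vartheta_{a,t}c_a\Lambda\le\Phi_{t+1}.$$

The induction is complete, and it has also shown that $\rho_t\le\Phi_t$ for all $t$. ∎

### C.3 Convolution of two directions

**Lemma C.2.** *Let $j\ge2$, $b\ge1$, and $l=b\vee j$. For every $s$,*

$$\lambda_b\lambda_j\sum_{t>s}\eta_tP_j(s+1,t)^4K_{b,t}^2\le18\lambda_lK_{l,s}^2. \tag{C.5}$$

*If $\lambda_b\ge2\lambda_j$, then also*

$$\lambda_b\sum_{t>s}\eta_tP_j(s+1,t)^2K_{b,t}^2\le18K_{j,s}^2. \tag{C.6}$$

*Proof.* The square root of each left side is a seminorm in $\alpha$. The square root of each right side is linear on $\alpha\ge0$. By the triangle inequality, it suffices to treat a unit weight at one time $n>s$. Then $K_{b,t}=P_b(t+1,n)$ for $t<n$, and all sums below run over $s<t<n$.

Since $2\lambda_2/(2-\lambda_2)\le m<1$, we have $\lambda_l\le\lambda_2<2/3$. Thus

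$$P_l(s+1,t)P_l(t+1,n)\le3P_l(s+1,n).$$

Telescoping gives $\lambda_j\sum_t\eta_tP_j(s+1,t)\le1$.

If $\lambda_b\le\lambda_j$, then $P_j(s+1,t)^2P_b(t+1,n)^2\le9P_l(s+1,n)^2$. The telescoping bound proves (C.5).

Otherwise put $\mu=\lambda_b-\lambda_j>0$ and $Q_t=\prod_{t<u<n}(1-\eta_u\mu)\le1$. Telescoping gives $\mu\sum_t\eta_tQ_t\le1$. Since $1-\eta_u\lambda_b\le(1-\eta_u\lambda_j)(1-\eta_u\mu)$,

$$P_j(s+1,t)^2P_b(t+1,n)^2\le9P_j(s+1,n)^2Q_t .$$

The two telescoping bounds give $(\lambda_j+\mu)\sum_t\eta_tP_j(s+1,t)^2Q_t\le2$, which proves (C.5). If $\lambda_b\ge2\lambda_j$, then $\lambda_b\le2\mu$, which proves (C.6). ∎

### C.4 Directions slower than the source

The next lemma is the main step. Its second part makes the coefficient of $\rho$ as small as we wish, at the cost of a larger multiple of the direct noise.

**Lemma C.3 (Absorption).** *Let $j>a$. If $\lambda_b>2\lambda_a$, then $E_b(U_j\rho)\le18E_j(\rho)$. If $\lambda_b\le2\lambda_a$, then for every $L\ge2\Lambda$,*

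$$E_b(U_j\rho)\le L\,E_b(g+h)+\frac{216\Lambda}{L}E_{b\vee j}(\rho).$$

*Proof.* The first claim follows by exchanging the two time sums and using $\eta_t^2\le\eta_t$ and (C.6).

For the second, put $z=U_j\rho$. Since $\rho\le\Lambda$ and $\lambda_j\le\lambda_a$,

$$0\le z_t\le\Lambda,\qquad z_{t+1}\le z_t+\tfrac L2h_t,\qquad g_{t+1}=(1-\delta_{a,t})g_t+h_t .$$

Define the excesses

$$o_t=(z_t-Lg_t)_+,\qquad \tilde o_t=(z_t-Lg_t-\tfrac L2h_t)_+ .$$

If $\tilde o_t>0$, then $o_t=\tilde o_t+Lh_t/2$. In all cases, therefore, $Lh_t\tilde o_t\le o_t^2-\tilde o_t^2$. Moreover,

$$z_{t+1}-Lg_{t+1}\le z_t-\tfrac L2h_t-L(1-\delta_{a,t})g_t\le(1-\delta_{a,t})\tilde o_t+\delta_{a,t}z_t .$$

By convexity, $o_{t+1}^2\le\tilde o_t^2+\delta_{a,t}z_t^2$. Combining these bounds gives

$$Lh_t\tilde o_t\le o_t^2-o_{t+1}^2+\delta_{a,t}z_t^2. \tag{C.7}$$

The kernel satisfies $K_{b,t-1}=\alpha_t+(1-\eta_t\lambda_b)K_{b,t}$ with $\alpha_t\ge0$. Hence $K_{b,t}^2-K_{b,t-1}^2\le\delta_{b,t}K_{b,t}^2$. Multiply (C.7) by $K_{b,t}^2$ and sum by parts. Using $o_0=0$, $K_{b,T-1}=0$, and $o_t\le z_t$, we obtain

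$$L\lambda_a\sum_t\eta_t^2K_{b,t}^2\tilde o_t\le\sum_t(\delta_{a,t}+\delta_{b,t})K_{b,t}^2z_t^2\le6\lambda_a\sum_t\eta_tK_{b,t}^2z_t^2 .$$

Since $z\le L(g+h)+\tilde o$, it follows that

$$E_b(z)\le L\,E_b(g+h)+\frac6L\,\lambda_b\sum_t\eta_tK_{b,t}^2z_t^2. \tag{C.8}$$

It remains to use that $z^2$ decays at twice the rate of $z$. By (C.1) and $z\le\Lambda$,

$$z_{t+1}^2-(1-\delta_{j,t})^2z_t^2\le2\Lambda\lambda_j\eta_t^2\rho_t .$$

Hence $z_t^2\le2\Lambda\lambda_j\sum_{s<t}\eta_s^2P_j(s+1,t)^4\rho_s$. By (C.5),

$$\lambda_b\sum_t\eta_tK_{b,t}^2z_t^2\le36\Lambda E_{b\vee j}(\rho).$$

Substituting this into (C.8) proves the lemma. ∎

### C.5 Proof of Theorem 3.2

Take $L=1728\Lambda$, so that $216\Lambda/L=1/8$. Let $X=\sum_{b>a}\lambda_bE_b(\rho)$, which is finite because $\rho$ is bounded. Lemmas C.1 and C.3, together with (C.4), give

$$X\le\Lambda Y+\sum_{b,j>a}\lambda_b\pi_j\Big[L\,E_b(g+h)+\tfrac18E_b(\rho)+\tfrac18E_j(\rho)\Big]\le(\Lambda+2L)Y+\tfrac12X .$$

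Thus $X\le6914\Lambda Y$.

For every $b$ and every $j>a$, both cases of Lemma C.3 imply

$$E_b(U_j\rho)\le L\,E_b(g+h)+18E_j(\rho)+\tfrac18\mathbf 1\{b>a\}E_b(\rho).$$

Lemma C.1 also gives $\rho-g\le m\Lambda g+\sum_{j>a}\pi_jU_j\rho$. Using (C.4) once more,

$$\sum_b\lambda_bE_b(\rho-g)\le m(\Lambda+2L)Y+36m\Lambda X+\tfrac m4X\le2^{18}m\Lambda^2Y .$$

This is (C.3) with $C_\star=2^{18}$. ∎

### C.6 Proof of Theorem 4.1

We return to the original scaling. Put $\sigma=\operatorname{tr}(H\Sigma)$. The definitions give

$$d_{s+1}\ge\sigma\eta_s^2,\qquad \mathcal F_\alpha(\Sigma)\ge\frac\sigma2\sum_s\eta_s^2\alpha_{s+1}^2 .$$

If $\eta_s\le\kappa\eta_{s-1}$, then $\sigma\eta_s^2J_s\le\kappa^2d_sJ_s$.

Otherwise, either $\eta_s\le\kappa\eta_{s+1}$, or $s=T-2$ and $K_{s+1}=0$. In both cases $K_{j,s}\le\alpha_{s+1}+K_{j,s+1}$ yields $J_s\le\bar\eta^2\alpha_{s+1}^2\operatorname{tr}(H^2)+2\kappa^2J_{s+1}$. Therefore

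$$\sigma\eta_s^2J_s\le\bar\eta^2\operatorname{tr}(H^2)\,\sigma\eta_s^2\alpha_{s+1}^2+2\kappa^2d_{s+1}J_{s+1}.$$

Sum over $s$ and use $\psi\bar\eta^2\operatorname{tr}(H^2)\le\psi\bar\eta\operatorname{tr}H\le2$. This gives $\psi\mathcal Z_\alpha\le3\kappa^2\psi\mathcal L_\alpha+4\mathcal F_\alpha(\Sigma)$. The remainder in (3.2) is therefore at most $\epsilon(\mathcal F_\alpha(\Sigma)+\psi\mathcal L_\alpha)$. Both claims now follow from $\beta\mathcal L_\alpha\le V^{(1)}_\alpha\le\psi\mathcal L_\alpha$ and $\beta\le\psi$. ∎

## D Filter Estimates

### D.1 Proof of Corollary 4.3

We use the deterministic estimate in Theorem 4.2 of [SA]. It states that, for tail weights, $\eta\lambda_1<1$, and $T\ge2$, every trace-class $Q\succeq0$ satisfies $\mathcal F_\alpha(Q)\asymp\mathcal G_{T,M}(Q)$ with absolute constants.

For a constant stepsize,

$$d_t=\eta\sum_i\Sigma_{ii}\frac{1-(1-\eta\lambda_i)^{2t}}{2-\eta\lambda_i}.$$

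We use this formula also at $t=T$, where it gives $d_T\asymp\eta\sum_i\Sigma_{ii}\min\{1,\eta T\lambda_i\}$. By Theorem 4.1, it suffices to prove $\mathcal L_\alpha\asymp d_T\mathcal F_\alpha(H)$.

The sequence $d_t$ is increasing and concave with $d_0=0$, so $(s/T)d_T\le d_s\le d_T$. The upper bound follows at once.

For the lower bound, observe that $K_{j,s}/(T-1-s)$ is nondecreasing on $0\le s\le T-2$. For $s\le S-1$, the numerator is itself nondecreasing. For $s\ge S-1$, the ratio is $1/M$ times the mean of the first $T-1-s$ terms of a decreasing geometric sequence. Chebyshev's sum inequality with weights $(T-1-s)^2$ now gives, for $T\ge3$,

$$\frac{\sum_ssK_{j,s}^2}{\sum_sK_{j,s}^2}\ge\frac{\sum_ss(T-1-s)^2}{\sum_s(T-1-s)^2}=\frac{(T-1)(T-2)}{2(2T-1)}\ge\frac T{15}.$$

Hence $\mathcal L_\alpha\ge d_T\mathcal F_\alpha(H)/15$. ∎

### D.2 Proof of Corollary 4.5

A schedule satisfying (4.3) is $c^22^\gamma$-regular. For real $l>0$, put $\hat\eta(l)=\bar\eta(l/N)^\gamma$. Define

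$$n_i=N(1\vee\zeta_i)^{-1/(1+\gamma)}\in[1,N].$$

Then $\hat\eta(n_i)=\bar\eta(1\vee\zeta_i)^{-\theta}$ and $\lambda_i\,l\,\hat\eta(l)=(1\wedge\zeta_i)(l/n_i)^{1+\gamma}$.

**Lemma D.1.** *Let $f>0$ be nondecreasing on $(0,\infty)$ with $f(2l)\le2^\gamma f(l)$. For integers $0\le n\le n'\le N$, put $\bar n=n\vee n_i$. Then*

$$\lambda_i\sum_{n<l\le n'}\eta_{N-l}^2P_i(N-l+1,N-n)^2f(l)\lesssim(1\wedge\zeta_i)\,\hat\eta(\bar n)f(\bar n).$$

*The reverse bound holds if $n'\ge N/3$ and $n\le n'/2$.*

*Proof.* Let $\Pi_l=P_i(N-l,N-n)^2$, so that $\Pi_n=1$. The left side is comparable to

$$\sum_{n<l\le n'}(\Pi_{l-1}-\Pi_l)\,\hat\eta(l)f(l).$$

Assumption 2.2 implies $1-\bar\eta\lambda_1\ge(1-m)/2$. Hence, for $n\le l'<l\le N$,

$$\log\frac{\Pi_{l'}}{\Pi_l}\asymp\lambda_i\sum_{l'<u\le l}\hat\eta(u)\lesssim(1\wedge\zeta_i)(l/n_i)^{1+\gamma}. \tag{D.1}$$

The last bound can be reversed when $l'\le l/2$.

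If $\zeta_i\le1$, then $\bar n=N$, and the upper bound follows from $1-\Pi_N\lesssim\zeta_i$. If $\zeta_i>1$, the terms with $l\le4\bar n$ contribute $O(\hat\eta(\bar n)f(\bar n))$. For an integer $u\ge2$, the increments of $\Pi$ over $2^u\bar n<l\le2^{u+1}\bar n$ sum to at most $\exp(-c'2^u)$ by (D.1), for a constant $c'>0$. On this range $\hat\eta(l)f(l)\le2^{2\gamma(u+1)}\hat\eta(\bar n)f(\bar n)$. Summing over $u$ proves the upper bound.

For the lower bound, let $l_0=n\vee\lfloor n_i/6\rfloor\le n'/2$. Every $l>l_0$ satisfies $l\ge\bar n/6$, and hence $\hat\eta(l)f(l)\gtrsim\hat\eta(\bar n)f(\bar n)$. By (D.1), $\Pi_{l_0}\gtrsim1$ and $1-\Pi_{n'}/\Pi_{l_0}\gtrsim1\wedge\zeta_i$. Summing over $l_0<l\le n'$ proves the claim. ∎

Taking $f=1$ and $n'=N$ gives

$$d_{N-n}\lesssim\sum_i\Sigma_{ii}(1\wedge\zeta_i)\hat\eta(n\vee n_i),$$

with a matching lower bound for $n\le N/2$. Since $\mathcal F_\alpha(\Sigma)=d_N/2$, this yields the first sum in the corollary.

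Next,

$$\mathcal L_\alpha=\frac12\sum_j\lambda_j^2\sum_{l=1}^N\eta_{N-l}^2P_j(N-l+1,N)^2d_{N-l}.$$

Apply the lemma in direction $j$, with $n=0$ and $f(l)=\hat\eta(l\vee n_i)$. Use $n'=N$ for the upper bound and $n'=\lfloor N/2\rfloor$ for the lower bound. We obtain

$$\mathcal L_\alpha\asymp\sum_{i,j}\Sigma_{ii}\lambda_j(1\wedge\zeta_i)(1\wedge\zeta_j)\,\hat\eta(n_j)\,\hat\eta(n_i\vee n_j).$$

The pairs with $i\le j\wedge k$ form the second sum in the corollary. All other pairs have $n_i\ge n_j$, so they contribute $O(\bar\eta\operatorname{tr}(H)\mathcal F_\alpha(\Sigma))=O(\mathcal F_\alpha(\Sigma))$. Theorem 4.1 completes the proof. ∎

## E Power-Law Rates

Let $W_i=\sum_t\alpha_tP_i(0,t)$. The martingale argument of Appendix B, applied to $\mathbf b_t$, gives

$$0\le B_\alpha-\frac12\sum_ii^{-1-\nu}W_i^2\le\psi\sum_sJ_s\,\mathbb E\|\mathbf b_s\|_H^2. \tag{E.1}$$

### E.1 Lower bound in Theorem 4.7

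By (B.1), every schedule satisfies $R_\alpha\ge B_\alpha+\mathcal F_\alpha(\Sigma)+\beta\mathcal L_\alpha$. Let $\tau_t=\sum_{s<t}\eta_s$, and let $\tau\le T$ be a median of $\tau_t$ under the weights $\alpha$. Since $\bar\eta<1$, there is a constant $c_0$ with $1-z\ge e^{-c_0z}$ on $[0,\bar\eta]$. Consequently,

$$W_i\ge\tfrac12e^{-c_0\lambda_i\tau},\qquad 1-W_i\ge\tfrac12(1-e^{-\lambda_i\tau}).$$

If $\tau<8$, then $B_\alpha\gtrsim1\gtrsim\Psi_T(1)$. Assume from now on that $\tau\ge8$, and set $k=\tau^{1/p}$.

*Bias.* The directions $i\ge k$ in (E.1) give $B_\alpha\gtrsim k^{-\nu}$.

*Direct noise.* Telescoping gives $\lambda_i\sum_s\eta_sK_{i,s}=1-W_i$. By Cauchy–Schwarz,

$$\mathcal F_\alpha(\Sigma)\ge\frac1{2T}\sum_i\frac{\Sigma_{ii}}{\lambda_i}(1-W_i)^2\gtrsim\frac1T\sum_{i\le k}i^{p-q}.$$

*Feedback.* We have $\sum_{n\ge0}2^{-n/2}/8<1/2$. Hence, for some $n\ge0$ and $\tau'=2^n\tau$, the set $\{t:\tau'\le\tau_t<2\tau'\}$ has weight at least $2^{-n/2}/8$. Let $t'$ be its first element. For $s<t'$ and $\lambda_j\tau'\le1$, we get $K_{j,s}\gtrsim2^{-n/2}$. Therefore

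$$J_s\gtrsim2^{-n}\eta_s^2\sum_{j:\,\lambda_j\tau'\le1}\lambda_j^2\gtrsim2^{-n}\eta_s^2(\tau')^{1/p-2},\qquad s<t'. \tag{E.2}$$

Cut the steps before $t'$ greedily into consecutive blocks whose stepsizes sum to a number in $[1,2)$, and discard the remainder. These blocks form $Q\ge\lfloor(\tau'-1)/4\rfloor\ge\tau'/16$ disjoint adjacent pairs.

Consider a pair whose blocks have $n_1$ and $n_2$ steps. By Cauchy–Schwarz, their squared stepsizes sum to at least $1/n_1$ and $1/n_2$. Noise injected in direction $1$ during the first block gives $d_s\ge e^{-8c_0}/n_1$ throughout the second. The pair thus contributes at least $e^{-8c_0}(n_1+n_2)^{-2}$ to $\sum_s\eta_s^2d_s$.

The total length of the pairs is at most $T$. Jensen's inequality gives

$$\sum_{s<t'}\eta_s^2d_s\gtrsim Q^3/T^2\gtrsim(\tau')^3/T^2 .$$

Together with (E.2), this yields $\mathcal L_\alpha\gtrsim2^{-n}(\tau')^{1+1/p}/T^2\ge k^{p+1}/T^2$. Adding the three bounds proves $R_\alpha\gtrsim\Psi_T(k)$.

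### E.2 Upper bound in Theorem 4.7

Given $1\le k\le T^{1/p}$, use $\eta=\bar\eta k^p/T$ and the tail average with $S=\lfloor T/2\rfloor$. Then

$$\mathcal G_{T,M}(Q)\asymp\frac1T\sum_i\frac{Q_{ii}}{\lambda_i}\min\{1,(k/i)^{2p}\}.$$

Thus $\mathcal G_{T,M}(\Sigma)\lesssim T^{-1}\sum_{i\le k}i^{p-q}$ and $\eta\,\mathcal G_{T,M}(H)\lesssim k^{p+1}/T^2$. Corollary 4.3 gives $V_\alpha\lesssim\Psi_T(k)$.

Since $W_i\le\exp(-\bar\eta(k/i)^p/3)$, the mean term in (E.1) is $O(k^{-\nu})$. Next, $\eta\lambda_jK_{j,s}\le\min\{\eta\lambda_j,1/M\}$, so $J_s\lesssim k/T^2$.

The sequence $\varrho_s=\mathbb E\|\mathbf b_s\|_H^2$ satisfies

$$\varrho_s\le\sum_ii^{-1-\nu}(1-\eta\lambda_i)^{2s}+\psi\eta^2\sum_{u<s}\sum_j\lambda_j^2(1-\eta\lambda_j)^{2(s-1-u)}\varrho_u .$$

The convolution kernel has total mass at most $m$. Summing over $s$ and using $p>1$ gives

$$\sum_{s<T}\varrho_s\lesssim T\sum_ii^{-1-\nu}\min\{1,(i/k)^p\}\lesssim Tk^{-(\nu\wedge1)}.$$

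The right side of (E.1) is therefore $O(k^{1-(\nu\wedge1)}/T)$. This is $O(k^{-\nu}+1/T)$ because $k\le T$. Hence $R_\alpha\lesssim\Psi_T(k)$.

For $q\ne p+1$, we have $\sum_{i\le k}i^{p-q}\asymp k^{(p+1-q)_+}$. The three exponents in $\chi$ come from the constraint $k\le T^{1/p}$ and from balancing $k^{-\nu}$ against each of the other two terms. ∎

### E.3 An estimator that avoids the third term

Translate so that $\mathbf w_0=0$, and fix an integer $k\le T^{1/p}$. Regress $y$ on the whitened coordinates $(\lambda_i^{-1/2}\langle\mathbf u_i,\mathbf x\rangle)_{i\le k}$. They have identity covariance and satisfy Assumption 2.1 with the same constants.

The omitted directions cost $O(k^{-\nu})$ in risk and become part of the residual. By the upper fourth-moment bound, the new noise covariance satisfies $\operatorname{tr}\widetilde\Sigma\lesssim\sum_{i\le k}i^{p-q}+k^{1-\nu}$.

Run SGD with $\eta=1/(2\psi k)$ and average the second half of the iterates. Corollary 4.3 bounds the variance by $O(\operatorname{tr}\widetilde\Sigma/T)$. The mean squared norm of the bias process contracts by a factor $1-2\eta+\psi k\eta^2\le1-\eta$ per step, so the bias is $O(1/T)$. The excess risk is thus $O(k^{-\nu}+T^{-1}\sum_{i\le k}i^{p-q})$.

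## F Proof of Proposition 5.1

With probability $1/2$, let $\mathbf x=\pm\mathbf u_1$ and $\varepsilon=\pm\sqrt2$, with independent uniform signs. Otherwise let $\mathbf x=Z\mathbf g$ and $\varepsilon=0$, where $\mathbf g$ is standard Gaussian in $\mathbb R^2$ and $Z$ is an independent scalar. In the first distribution, $Z^2$ is uniform on $\{0,2\}$. In the second, $Z=1$.

Both have $H=\operatorname{diag}(1,1/2)$ and $\Sigma=\mathbf u_1\otimes\mathbf u_1$. The Gaussian moment formula gives

$$\mathcal M(C)=\tfrac12C_{11}\mathbf u_1\otimes\mathbf u_1+\tfrac12\mathbb E[Z^4]\big(2C+\operatorname{tr}(C)I\big)\preceq\tfrac72\operatorname{tr}(C)I\preceq14\operatorname{tr}(HC)H .$$

Conditioning on the mixture component and on $Z$, the law of total variance gives $\mathcal N(C)\succeq\frac12\operatorname{tr}(C)I\succeq\frac12\operatorname{tr}(HC)H$.

Start with two steps of size $\bar\eta$. By the lower fourth-moment bound, both noise covariances then have a positive $(2,2)$ entry.

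A *quiet phase* consists of $n$ steps of size $\ell/n$. By Proposition 3.1, each such step changes $C$ by $-(\ell/n)(HC+CH)+O(n^{-2})$. As $n\to\infty$, the phase therefore maps $C$ to $e^{-\ell H}Ce^{-\ell H}$. As $\ell\to\infty$, this equals $e^{-\ell}(C_{22}\mathbf u_2\otimes\mathbf u_2+o(1))$.

Follow the quiet phase by one step of size $\bar\eta$. Since $\Sigma_{22}=0$, the new $(2,2)$ entry is

$$e^{-\ell}(\omega C_{22}+o(1)),\qquad \omega=\mathbb E(1-\bar\eta x_2^2)^2=1-\bar\eta+\tfrac32\bar\eta^2\,\mathbb EZ^4 .$$

The two distributions have values $\omega_1>\omega_2>0$. Choose $\ell$ large and then $n$ large, using the same values for both. The added steps then multiply the ratio of the $(2,2)$ entries by at least $\sqrt{\omega_1/\omega_2}$. Repeating this makes the ratio as large as desired. A final quiet phase brings the ratio of the variances $\frac12\operatorname{tr}(HC)$ arbitrarily close to the ratio of these entries. ∎

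## G Limitations and Future Directions

Theorem 4.1, like (1.1), characterizes the variance. We bound the bias only as far as Theorem 4.7 requires. That theorem concerns deterministic schedules below a fixed admissible peak and nonnegative averages, so it does not cover adaptive stepsizes or extrapolation.

We have not optimized $C_\star$. The condition $m<1$ is sufficient for mean-square stability but is generally not necessary.

The proofs use that every spectral direction contracts monotonically. Heavy-ball dynamics can oscillate, and whether one round of feedback suffices for momentum with time-varying parameters remains open.
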